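# A short proof of the convergence rates of the continuous regularized Gauss-Newton method with exact data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact-data convergence theorem of Kaltenbacher, Neubauer and Ramm for the continuous regularized Gauss-Newton method. One inner product identity and a first-contact argument handle all three of its nonlinearity conditions. For a Lipschitz derivative we obtain the theorem with its original constants. Under the range invariance condition we obtain it with two of the four closeness conditions removed. Under the third condition the original statement is false, as examples in dimensions one and two show. We prove this case with a corrected closeness condition, assuming a locally Lipschitz derivative for existence and uniqueness only.

**Key words.** nonlinear ill-posed problems, continuous Gauss-Newton method, source conditions, convergence rates.

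**AMS Subject Classifications:** 65J15, 65J20, 47J06

## 1. INTRODUCTION AND MAIN RESULTS

Let $H_1$, $H_2$ be real Hilbert spaces and let $y$ solve the possibly ill-posed equation

$$F(u)=f, \tag{1.1}$$

where $F:H_1\to H_2$ is Fréchet differentiable on the open ball $B(y,\rho)$. The continuous regularized Gauss-Newton method approximates $y$ by a $C^1$ solution of

$$\dot u=-[F'(u)^*F'(u)+\varepsilon I]^{-1}\,[F'(u)^*(F(u)-f)+\varepsilon(u-u_0)],\qquad u(0)=u_0. \tag{1.2}$$

The parameter $\varepsilon\in C^1([0,\infty))$ is positive and satisfies, for some $c_\varepsilon<1$,

$$-c_\varepsilon\,\varepsilon\le\dot\varepsilon<0,\qquad \varepsilon(t)\to0\quad\text{as }t\to\infty. \tag{1.3}$$

We write $A:=F'(y)$ and $e_0:=u_0-y$, and assume throughout that

$$0<\|e_0\|<\rho,\qquad e_0\in N(A)^\perp,\qquad \|F'(u)\|\le C_F\ \text{ on }B(y,\rho). \tag{1.4}$$

Rates are obtained from a source condition: for some $v\in H_1$, either

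$$e_0=(A^*A)^\nu v,\qquad 0<\nu\le1, \tag{1.5}$$

or

$$e_0=(-\ln(\omega A^*A))^{-p}v,\qquad p>0,\quad 0<\omega\|A\|^2\le\exp(-1). \tag{1.6}$$

An exponent $\nu>1$ is reduced to $\nu=1$ by replacing $v$ with $(A^*A)^{\nu-1}v$.

The nonlinearity is restricted by one of the following conditions. Each is required for all $u,\bar u\in B(y,\rho)$, with positive constants and linear operators $R(\bar u,u)$:

$$\|F'(\bar u)-F'(u)\|\le L\|\bar u-u\|; \tag{1.7}$$

$$F'(\bar u)=F'(u)R(\bar u,u),\qquad\|R(\bar u,u)-I\|\le C_R\|\bar u-u\|; \tag{1.8}$$

$$F'(\bar u)=R(\bar u,u)F'(u),\qquad\|R(\bar u,u)-I\|\le c_R<1. \tag{1.9}$$

Continuous methods of this kind were studied by Airapetyan, Ramm and Smirnova [1]. Kaltenbacher, Neubauer and Ramm [6, Theorem 1.1] treated (1.2) under each of (1.7)–(1.9), using ideas from the discrete analysis in [2]. A simplified form of the method is analysed in [7]. Our subject is this main theorem of [6]. We do not discuss the stopping rules for noisy data given there.

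The error will be compared with the error of Tikhonov regularization for the linearized problem, $w(t):=\varepsilon(t)(A^*A+\varepsilon(t)I)^{-1}e_0$. Put

$$r:=\|w\|,\qquad \tilde r:=\|Aw\|,\qquad s:=\left(r^2+\tilde r^2/\varepsilon\right)^{1/2}.$$

**Theorem 1.1.** *Assume (1.3), (1.4) and one of the following.*

(i) *Condition (1.7) holds, (1.5) holds with $\frac12\le\nu\le1$, and*

$$C_2>0,\qquad 4C_3<C_2^2,\qquad \frac{\|e_0\|}{r(0)}<\frac{C_2+\sqrt{C_2^2-4C_3}}{2C_3},\qquad \rho_0:=\frac{r(0)}{C_2}<\rho,$$

*where, with $0^0:=1$,*

$$V:=\|A\|^{2\nu-1}\|v\|,\qquad C_2:=1-\tfrac54LV-c_\varepsilon,\qquad C_3:=\tfrac L4\nu^\nu(1-\nu)^{1-\nu}\varepsilon(0)^{\nu-\frac12}\|v\|.$$

(ii) *Condition (1.8) holds, and*

$$C_2:=1-2C_R\|e_0\|-c_\varepsilon>0,\qquad \rho_0:=\frac{r(0)}{C_2}<\rho.$$

(iii) *Condition (1.9) holds, and*

$$\tilde C_2:=1-c_R(1+c_R)^2-c_\varepsilon>0,\qquad \rho_0:=\frac{C_1s(0)}{1-c_\varepsilon}<\rho,$$

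*where*

$$\tilde C_1:=1+2c_R(1+c_R)^2,\qquad M:=\max\Big\{\frac{\tilde C_1}{\tilde C_2},\frac{\|Ae_0\|}{\tilde r(0)}\Big\},\qquad C_1:=1+c_R(1+c_R)M.$$

*Then there is a constant $K$ such that every solution of (1.2), as long as it exists, stays in $B(y,\rho)$ and satisfies*

$$\|u(t)-y\|\le\begin{cases}Kr(t)&\text{in cases (i), (ii),}\\ Ks(t)&\text{in case (iii).}\end{cases} \tag{1.10}$$

*There is exactly one solution on $[0,\infty)$ in cases (i) and (ii), and also in case (iii) if $F'$ is locally Lipschitz. Every solution on $[0,\infty)$ tends to $y$, and for some $C>0$,*

$$\|u(t)-y\|\le C\begin{cases}\varepsilon(t)^\nu&\text{under (1.5), with }\nu\le\frac12\text{ in case (iii),}\\[1mm] \big(1+\ln\frac{\varepsilon(0)}{\varepsilon(t)}\big)^{-p}&\text{under (1.6).}\end{cases} \tag{1.11}$$

**Remark 1.2.** Case (i) has the hypotheses and constants of [6]. In case (ii), the two hypotheses of [6] that involve a constant $C_3$ have been dropped, and all $\nu\le1$ are allowed, as is known for the discrete method [4]. In both cases the argument in [6] needs $\kappa_1r(0)<\rho$, where $\kappa_1>1/C_2$ is the smaller root of $C_3\kappa^2-C_2\kappa+1$. Our proof needs only the stated condition $r(0)/C_2<\rho$.

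In case (iii) the constants $C_1,\tilde C_1,\tilde C_2$ have the same values as in [6], but the hypothesis there is

$$c_\varepsilon<\tfrac12,\qquad \tilde C_2>0,\qquad \frac{C_1r(0)}{1-2c_\varepsilon}<\rho. \tag{1.12}$$

The proof in [6] divides the error by $r+\tilde r/\sqrt\varepsilon$ rather than by $r$. If this weight replaces $r$ in (1.12), our hypothesis (iii) follows, because $s\le r+\tilde r/\sqrt\varepsilon$. That proof also takes local existence and uniqueness from the smoothness of the right-hand side of (1.2), which (1.9) does not provide. The next result shows that a correction is necessary at both points.

**Proposition 1.3.** *Each of the following can occur in dimension at most two, with $A$ invertible and with (1.3), (1.4), (1.9) and (1.12) satisfied:*

(a) *$F$ is a polynomial map and the solution of (1.2) leaves $B(y,\rho)$;*

(b) *$F$ is $C^1$ and (1.2) has two different local solutions;*

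(c) *$F'$ is discontinuous and no $C^1$ solution of (1.2) tends to $y$.*

*In (b) and (c), hypothesis (iii) of Theorem 1.1 holds as well.*

The proof in [6] expands a difference of resolvents and estimates the terms separately. It derives four differential inequalities for weighted errors, and compares two of them with the explicit solution of a Riccati equation. Here we subtract two normal equations and take an inner product. This bounds the terms jointly, so that the quadratic Taylor remainder is absorbed into the linear term: entirely in case (ii), and whenever $\|u-y\|\le2r$ in case (i). Time enters only through the short Lemma 2.1, and spectral theory is applied only to the fixed operator $A^*A$.

Several ingredients are borrowed. The comparison with $w$, the algebraic splitting in (3.2), and the idea of bounding $A(u-y)$ first in case (iii) come from [2, 6]. Stück, Burger and Hohage [8, Proposition 2.3] test a difference of normal equations for the discrete method, in the Lipschitz case with $\nu=\frac12$. Jin [5] uses a preliminary bound to make the error recursion linear. Lemma 2.1 is a classical comparison argument; see Hoang and Ramm [3] for majorants obtained without solving a Riccati equation. What we add is the pair of joint estimates (3.3) and (3.4), the use of the single monotone weight $s$ in case (iii), and the examples.

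## 2. AUXILIARY RESULTS

**Lemma 2.1.** *Let $x$ be a $C^1$ curve in a Hilbert space, defined on $[0,T)$. Let $m>0$ be a $C^1$ function with $\dot m\ge-cm$ and $\|x(0)\|<m(0)$. Suppose that*

$$\|\dot x+x\|<(1-c)\|x\|\qquad\text{whenever }\|x\|=m.$$

*Then $\|x\|<m$ on $[0,T)$.*

**Proof of Lemma 2.1.** At a first time with $\|x\|=m$ we would have

$$-cm\le\dot m\le\frac{d}{dt}\|x\|=\frac{(\dot x+x,x)}{\|x\|}-\|x\|<-cm. \qquad\square$$

**Lemma 2.2.** *Let $J:H_1\to H_2$ be bounded and linear, let $\varepsilon>0$, and suppose that $(J^*J+\varepsilon I)h=\varepsilon x+J^*z$. Then*

$$\|h\|\,(\|h\|-\|x\|)\le\frac{\|z\|^2}{4\varepsilon}, \tag{2.1}$$

$$\|Jh\|\le\|z\|\qquad\text{if }x=0, \tag{2.2}$$

$$\|h\|^2\le\|x\|^2+\|\xi\|^2\qquad\text{if }z=J\xi. \tag{2.3}$$

**Proof of Lemma 2.2.** For every $\varphi\in H_1$,

$$\varepsilon(h-x,\varphi)=(z-Jh,J\varphi).$$

The choice $\varphi=h$ gives $\varepsilon(h-x,h)\le\|z\|\|Jh\|-\|Jh\|^2\le\|z\|^2/4$, and hence (2.1) and (2.2). If $z=J\xi$, the choice $\varphi=h-\xi$ gives

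$$0\ge2(h-x,h-\xi)=\|h\|^2+\|h-x-\xi\|^2-\|x\|^2-\|\xi\|^2. \qquad\square$$

The last lemma collects standard facts about linear Tikhonov regularization.

**Lemma 2.3.** *Assume (1.3) and (1.4). Each $m\in\{r,\tilde r,s\}$ is a positive $C^1$ function with $-c_\varepsilon m\le\dot m\le0$. Moreover, $s^2=(w,e_0)$, and $r\le s\to0$ as $t\to\infty$. Under (1.5),*

$$r\le\nu^\nu(1-\nu)^{1-\nu}\varepsilon^\nu\|v\|,\qquad\text{and}\qquad s\le\varepsilon^\nu\|v\|\ \text{ if }\nu\le\tfrac12. \tag{2.4}$$

*Under (1.6), $s=O(|\ln\varepsilon|^{-p})$ as $t\to\infty$.*

**Proof of Lemma 2.3.** Let $\mu$ be the spectral measure of $A^*A$ associated with $e_0$. By (1.4) it is nonzero and has no mass at $0$. With $\theta:=\varepsilon/(\lambda+\varepsilon)$,

$$r^2=\int\theta^2\,d\mu,\qquad \tilde r^2=\int\lambda\theta^2\,d\mu,\qquad s^2=\int\theta\,d\mu=(w,e_0).$$

These functions are positive, and they are $C^1$ because $w$ is. As $t$ grows, $\theta$ decreases and $\theta/\varepsilon$ increases. The same therefore holds for $m$ and $m/\varepsilon$, so $0\ge\dot m/m\ge\dot\varepsilon/\varepsilon\ge-c_\varepsilon$. Dominated convergence gives $s\to0$.

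The weighted arithmetic-geometric mean inequality gives $\theta\lambda^a\le a^a(1-a)^{1-a}\varepsilon^a$ for $0\le a\le1$. Taking $a=\nu$ and $a=2\nu$ proves (2.4). Under (1.6), split the last integral at $\lambda=\sqrt\varepsilon$. Once $\omega\sqrt\varepsilon<1$, this yields

$$s^2\le|\ln(\omega\sqrt\varepsilon)|^{-2p}\|v\|^2+\sqrt\varepsilon\,\|e_0\|^2. \qquad\square$$

We shall use Lemma 2.1 with $c=c_\varepsilon$ when $m$ is a multiple of $r$, $\tilde r$ or $s$, and with $c=0$ when $m$ is constant.

## 3. PROOF OF THE MAIN RESULTS

**Proof of Theorem 1.1.** Fix $\rho'$ with $\max\{\|e_0\|,\rho_0\}<\rho'<\rho$. Let $u:[0,T)\to B(y,\rho)$ solve (1.2), and put

$$e:=u-y,\qquad J:=F'(u),\qquad q:=Je-F(u)+F(y),\qquad g:=\dot e+e,\qquad h:=g-w.$$

Equation (1.2) says that

$$(J^*J+\varepsilon I)g=\varepsilon e_0+J^*q. \tag{3.1}$$

Subtracting $(A^*A+\varepsilon I)w=\varepsilon e_0$ gives

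$$(J^*J+\varepsilon I)h=(A-J)^*Aw+J^*\big(q+(A-J)w\big). \tag{3.2}$$

In each case we deduce (1.10) and the bound $\|e\|<\rho'$.

*Case (i).* Put $\psi:=\|e\|/r$, and

$$X:=\tilde r/\varepsilon,\qquad Y:=r/\sqrt\varepsilon,\qquad \eta:=\tfrac14Y(\psi-2)_+,$$

where $a_+:=\max\{a,0\}$. By (1.5),

$$s^2=\big((A^*A)^{1/2}w,(A^*A)^{\nu-1/2}v\big)\le V\tilde r,$$

which means that $Y^2\le X(V-X)$. Since $\|A-J\|\le L\|e\|$ and $\|q\|\le\frac L2\|e\|^2$, equation (3.2) has the form in Lemma 2.2 with

$$\|x\|\le L\|e\|X,\qquad \frac{\|z\|}{2\sqrt\varepsilon}\le L\|e\|\,Y\,\frac{\psi+2}{4}\le L\|e\|(Y+\eta).$$

For $e\ne0$ let $Z:=\|h\|/(L\|e\|)$. Then (2.1) and the Cauchy-Schwarz inequality give

$$Z(Z-X)\le(Y+\eta)^2\le(X+\eta)(V-X+\eta).$$

As $X\le V$, this forces $Z\le V+\eta$. By (2.4) we have $LY/4\le C_3$. Hence

$$\frac{\|g\|}{\|e\|}\le\Psi(\psi):=\frac1\psi+LV+C_3(\psi-2)_+. \tag{3.3}$$

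By hypothesis, we can choose $K>\psi(0)$ strictly between the roots of $C_3\kappa^2-C_2\kappa+1$. Then $1/K+C_3K<C_2$, so

$$\Psi(K)<C_2+LV\le1-c_\varepsilon.$$

Lemma 2.1 with $m=Kr$ now gives $\psi<K$, which is (1.10).

Next, the inequalities $LV\le\frac45(1-C_2)$ and $C_3<C_2^2/4$ give

$$\Psi(1/C_2)\le C_2+\tfrac45(1-C_2)+\tfrac14C_2(1-2C_2)_+\le C_2+\big(\tfrac45+\tfrac18\big)(1-C_2)<1.$$

Since $\Psi$ is convex, $\Psi<1$ on $[1/C_2,K]$. Whenever $\|e\|=\rho'$, the value $\psi\ge\rho'/r(0)$ lies in this interval. Lemma 2.1 with $m=\rho'$ gives $\|e\|<\rho'$.

*Case (ii).* Here $F'$ is Lipschitz with constant $C_FC_R$, and

$$q=\int_0^1J\big(I-R(y+\tau e,u)\big)e\,d\tau=J\xi_0\qquad\text{with }\ \|\xi_0\|\le\tfrac12C_R\|e\|^2.$$

Indeed, the integrand lies in $(1-\tau)C_R\|e\|^2$ times the set $\{J\xi:\|\xi\|\le1\}$, which is convex and weakly compact, hence closed.

Applying (2.3) to (3.1) gives $\|g\|\le\|e_0\|+\frac12C_R\|e\|^2$. When $\|e\|=2\|e_0\|$, this is less than $\|e\|$, because $2C_R\|e_0\|<1$. So $\|e\|<2\|e_0\|$ by Lemma 2.1.

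We have $A-J=A(I-R(u,y))=J(R(y,u)-I)$ and $A^*Aw=\varepsilon(e_0-w)$. Thus (2.3) applies to (3.2) with

$$x=(I-R(u,y))^*(e_0-w),\qquad \xi=\xi_0+(R(y,u)-I)w.$$

Also $(e_0-w,w)=\tilde r^2/\varepsilon\ge0$, so $\|e_0-w\|^2+r^2\le\|e_0\|^2$. By the triangle inequality in $\mathbb R^2$,

$$\|h\|\le C_R\|e\|\Big(\|e_0-w\|^2+\big(r+\tfrac12\|e\|\big)^2\Big)^{1/2}\le C_R\|e\|\big(\|e_0\|+\tfrac12\|e\|\big)\le2C_R\|e_0\|\,\|e\|. \tag{3.4}$$

Hence $\|g\|\le r+(1-c_\varepsilon-C_2)\|e\|$. Take $K:=\rho'/r(0)>1/C_2$. Lemma 2.1 with $m=Kr$ gives $\|e\|<Kr\le\rho'$.

*Case (iii).* The mean value inequality gives $\|q\|\le c_R\|Je\|\le c_R(1+c_R)\|Ae\|$. Now $A-J=(R(y,u)-I)J=(I-R(u,y))A$. So (3.2) has the form in Lemma 2.2 with $x=0$ and

$$z=q+\big(R(y,u)^*-R(u,y)\big)Aw,\qquad \|z\|\le c_R(1+c_R)\|Ae\|+2c_R\tilde r.$$

By (2.2), $\|Ah\|\le(1+c_R)\|Jh\|\le(1+c_R)\|z\|$. Therefore

$$\|Ag\|\le\tilde C_1\tilde r+(1-c_\varepsilon-\tilde C_2)\|Ae\|.$$

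Lemma 2.1 applies to the curve $Ae$ with $m=M'\tilde r$, for every $M'>M$. It follows that $\|Ae\|\le M\tilde r$.

Put $k:=c_R(1+c_R)M$. Since $M\ge1$, we have $c_R\le\min\{k,1\}$, and so $(k/2+c_R)^2\le k^2+2k$. By (2.1) and the Cauchy-Schwarz inequality,

$$\|g\|\le r+\frac{\|z\|}{2\sqrt\varepsilon}\le r+\Big(\frac k2+c_R\Big)\frac{\tilde r}{\sqrt\varepsilon}\le(1+k)s=C_1s.$$

Take $K:=\rho'/s(0)>C_1/(1-c_\varepsilon)$. Lemma 2.1 with $m=Ks$ gives $\|e\|<Ks\le\rho'$.

*Conclusion.* Since $\rho'<\rho$, no solution reaches the boundary of $B(y,\rho)$. For solutions on $[0,\infty)$, convergence and (1.11) follow from (1.10) and Lemma 2.3.

Suppose that $F'$ is locally Lipschitz, as it is in cases (i) and (ii). The right-hand side of (1.2) is then continuous, locally Lipschitz in $u$, and bounded on $[0,T]\times B(y,\rho)$ for each finite $T$. The Picard-Lindelöf theorem gives a unique maximal solution on some interval $[0,T)$. If $T$ were finite, $\dot u$ would be bounded. Then $u$ would have a limit at $T$ within distance $\rho'$ of $y$, and could be continued. Hence $T=\infty$. $\square$

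**Proof of Proposition 1.3.** In all three examples, $y=0$, $f=F(0)$, $\rho=1$, $\varepsilon(t)=\varepsilon_0\exp(-t/4)$ and $c_\varepsilon=\frac14$.

(a) On $\mathbb R^2$ let

$$F(x)=\Big(x_1,\ \frac{x_2}{1000}+\frac{x_1^2}{40}\Big),\qquad u_0=(\tfrac12,0).$$

The only nonzero entry of $F'(\bar x)F'(x)^{-1}-I$ is $(\bar x_1-x_1)/20$. So (1.9) holds with $c_R=\frac1{10}$, and $\tilde C_2>0$. Here $r(0)=\tilde r(0)=\varepsilon_0/(2+2\varepsilon_0)$. As $\varepsilon_0\to0$, we get $Mr(0)\to\frac12$ and $C_1r(0)/(1-2c_\varepsilon)\to0.11$. Thus (1.12) holds for small $\varepsilon_0$.

Since $F'$ is invertible everywhere, (1.2) depends smoothly on $\varepsilon_0$ down to $\varepsilon_0=0$. For $\varepsilon_0=0$ its solution is given by $F(u(t))=\exp(-t)F(u_0)$, so that $u(\ln2)=(\frac14,\frac{25}{16})$. By continuous dependence, $\|u(\ln 2)\|>1$ for all small $\varepsilon_0>0$.

(b) Let $\varepsilon_0=1$, $u_0=(\frac12,0)$ and $F(x)=(x_1-\kappa|x_2|^{3/2},x_2)$ with $\kappa>0$ small. Then (1.9) holds with $c_R=3\kappa$, and $r(0)\le s(0)=8^{-1/2}$. Since $C_1\to1$ as $\kappa\to0$, both (1.12) and hypothesis (iii) hold for small $\kappa$.

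For $u=(x_1,\zeta^2)$ with $\zeta\ge0$, the first equation of (1.2) is linear in $x_1$, and the second reads

$$2\zeta\dot\zeta=\zeta\,\frac{\frac32\kappa\varepsilon\,(\frac12-\kappa\zeta^3)-(1+\varepsilon)^2\zeta}{(1+\varepsilon)^2+\frac94\kappa^2\varepsilon\zeta^2},\qquad \zeta(0)=0.$$

One solution is $\zeta\equiv0$. Cancelling $\zeta$ leaves a smooth equation whose solution has $\dot\zeta(0)=3\kappa/32>0$. This gives a second solution of (1.2).

(c) On $\mathbb R$ let $\varepsilon_0=1$, $u_0=\frac12$ and

$$F(x)=x+\kappa\big(x-\tfrac14\big)^2\sin\frac1{x-\frac14},\qquad F(\tfrac14)=\tfrac14.$$

Then $|F'-1|\le4\kappa$ on $(-1,1)$, so the hypotheses hold for small $\kappa>0$, as in (b). A solution tending to $0$ would reach $\frac14$ at a first time $t_1>0$. As $t\uparrow t_1$, the values $F'(u(t))$ accumulate at every $a\in[1-\kappa,1+\kappa]$. Hence $\dot u(t)$ accumulates at each of the numbers

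$$-\frac{a\,(\frac14-f)-\frac14\varepsilon(t_1)}{a^2+\varepsilon(t_1)}.$$

This expression is not constant in $a$, which contradicts the continuity of $\dot u$. $\square$

## References

[1] R.G. Airapetyan, A.G. Ramm, A.B. Smirnova, *Continuous regularization of nonlinear ill-posed problems*, in: Operator Theory and Applications, Fields Institute Communications, Amer. Math. Soc., Providence, RI, 2000, 111–138; arXiv:math-ph/9911041.

[2] B. Blaschke, A. Neubauer, O. Scherzer, *On convergence rates for the iteratively regularized Gauss-Newton method*, IMA J. Numer. Anal. 17 (1997), 421–436.

[3] N.S. Hoang, A.G. Ramm, *A nonlinear inequality and applications*, arXiv:0903.0554 (2009).

[4] Q. Jin, *On the iteratively regularized Gauss-Newton method for solving nonlinear ill-posed problems*, Math. Comp. 69 (2000), 1603–1623.

[5] Q. Jin, *A convergence analysis of the iteratively regularized Gauss-Newton method under Lipschitz condition*, arXiv:0803.2373 (2008).

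[6] B. Kaltenbacher, A. Neubauer, A.G. Ramm, *Convergence rates of the continuous regularized Gauss-Newton method*, J. Inverse Ill-Posed Probl. 10 (2002), 261–280.

[7] M.T. Nair, P. Ravishankar, *A generalization of continuous regularized Gauss-Newton method for ill-posed problems*, J. Inverse Ill-Posed Probl. 19 (2011), doi:10.1515/jiip.2011.040.

[8] R. Stück, M. Burger, T. Hohage, *The iteratively regularized Gauß-Newton method with convex constraints and applications in 4Pi-microscopy*, arXiv:1106.5812 (2011).
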